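\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A converse to the Bayesian oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A fractional posterior contracts at any rate at which the prior gives enough mass to Kullback--Leibler (KL) neighborhoods of the truth. We prove that this condition also accounts for what any other method can achieve in KL loss. First, from an arbitrary sequence of density estimators we construct a single prior, by running the estimators on data simulated from their own output. It satisfies the prior mass condition at every density and every sample size, with the average risk of the estimators as its rate. A localized oracle inequality shows that its fractional posterior inherits the risk itself, even over unbounded parameter spaces. Second, we show that the mass of KL neighborhoods can always be moved onto single points, although the KL divergence has no triangle inequality. It follows that the entropy bound of Yang and Barron on the cumulative risk is tight up to a universal constant for every class of densities, and that local KL entropy determines the sample complexity up to an unavoidable logarithm. No boundedness, smoothness or convexity is assumed. We also determine the best possible prior mass in misspecified Gaussian regression.
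\end{abstract}

\section{Introduction}

Most rate theorems in Bayesian nonparametrics start from the \emph{prior mass condition}
\begin{equation}\label{eq:pm}
\Pi\{q: D(p_0,q)\le \eps_n^2\}\ge e^{-n\eps_n^2},
\end{equation}
where $p_0$ is the true density and $D$ is the KL divergence. For the regular posterior, it is combined with sieves and tests \cite{GGV}. Bhattacharya, Pati and Yang \cite{BPY} showed that nothing else is needed once the likelihood is raised to a power $\alpha<1$; see also \cite{BC,Zhang,AR}. They called the normalized negative logarithm of the prior mass the \emph{local Bayesian complexity}, and proposed it as a counterpart of the entropy and Rademacher complexities in frequentist oracle inequalities.

Their results leave open whether this complexity measures the difficulty of the problem or only the reach of one method. Suppose that some estimator attains a rate $\eps_n(p_0)$, which may vary with $p_0$ in an arbitrary way. Must there be a prior that satisfies \eqref{eq:pm} at this rate for every $p_0$?

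There is a similar gap in minimax theory. Yang and Barron \cite{YB} bounded the minimax KL risk of any class by its KL covering entropy. The accompanying lower bounds \cite{Birge,HO,YB}, and more recent characterizations \cite{SN,BFR,JPW}, work through separation in a metric such as the Hellinger distance. They match the upper bound under conditions, such as bounded density ratios, that make the two geometries comparable. For a general class, the minimax KL and squared Hellinger risks can differ by a power of $n$.

Our first contribution answers the question about priors. Given any estimators, we define a \emph{bootstrap prior} by repeatedly simulating data from the current estimate and estimating again. It does not depend on $n$ or $\alpha$, and it satisfies \eqref{eq:pm} at every $p_0$, with $\eps_n^2$ a multiple of the average of the first $n$ risks plus $O(n^{-1}\log\log n)$. For the usual nonparametric rates, averaging costs a constant. For the remaining cases we prove a localized Bayesian oracle inequality, which shows that the fractional posterior of the same prior attains the risk of the estimator without averaging.

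Our second contribution is a rounding theorem. The set of all densities whose KL neighborhood of radius $\eps$ has prior mass at least $e^{-k}$ has a KL cover of radius $16\eps$ with at most $e^{20k}$ points. Together, the two results turn any estimator into a cover. This gives a lower bound method that needs no separated hypotheses, and it shows that KL entropy determines polynomial minimax KL rates for arbitrary classes.

These results concern i.i.d.\ observations and estimators whose risk is measured in KL loss. They assert that a suitable prior exists; for a prescribed prior, \eqref{eq:pm} need not be necessary for contraction \cite{Kleijn}. We show by example that the converse fails for Hellinger risk and for excess risk under misspecification. In misspecified Gaussian regression we identify the quantity that takes the place of the risk.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the proofs.

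\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\mu$ be a $\sigma$-finite measure on a countably generated space $\mathcal X$, and let $\cD$ be the set of all probability densities with respect to $\mu$. We give $\cD$ the Borel $\sigma$-field of $L_1(\mu)$ and fix a jointly measurable version of $(q,x)\mapsto q(x)$. A prior is a probability measure on $\cD$. For $\alpha\in(0,1)$, put
\[
D(p,q)=\int p\log\frac pq\,d\mu,\qquad
D_\alpha(q,p)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}d\mu,\qquad
H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu .
\]
Then $H^2\le D_{1/2}\le D$. We also write $D(\rho,\Pi)$ for the KL divergence between two priors. Let $B(p,\eps)=\{q:D(p,q)\le\eps^2\}$. An $\eps$-cover of $\cP\subset\cD$ is a nonempty subset of $\cD$ that meets $B(p,\eps)$ for every $p\in\cP$, and $J(\eps,\cP)$ is the least size of such a cover.

The observations $X^{(n)}=(X_1,\dots,X_n)$ are i.i.d.\ with density $p_0$, and $r_n(q)=\sum_{i\le n}\log(p_0/q)(X_i)$. The letter $C$ denotes a universal constant that may change from line to line.

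\subsection{Bayesian complexity}

It is convenient to measure prior mass by
\[
\Lambda_\Pi(p_0,t)=-\log\int e^{-tD(p_0,q)}\,\Pi(dq),\qquad t>0 .
\]
This is nondecreasing in $t$, and is finite for all $t$ or for none. We also use the marginal density $M_m=\int q^{\otimes m}\,\Pi(dq)$ and
\[
I_\Pi(p_0,m)=D(p_0^{\otimes m},M_m)=-\E\log\int e^{-r_m(q)}\,\Pi(dq),
\]
which is nondecreasing in $m$ and vanishes at $m=0$. The following facts are standard.

\smallskip\noindent\textbf{(C1)} By the Gibbs variational formula, $\Lambda_\Pi(p_0,t)=\inf_\rho\{t\int D(p_0,q)\rho(dq)+D(\rho,\Pi)\}$. Applying the same formula to $\alpha r_n$ and taking expectations gives
\[
-\E\log\int e^{-\alpha r_n}d\Pi\le\Lambda_\Pi(p_0,\alpha n),\qquad 0<\alpha\le1 .
\]

\noindent\textbf{(C2)} We have $\Lambda_\Pi(p_0,t)\le t\eps^2-\log\Pi(B(p_0,\eps))$. Conversely, if $k\ge\Lambda_\Pi(p_0,t)+1$, then $B=B(p_0,\sqrt{k/t})$ has $\Pi(B)\ge e^{-k}$, because $e^{1-k}\le\Pi(B)+e^{-k}$.

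\smallskip\noindent\textbf{(C3)} If $\rho(B)\ge1/2$, then $\Pi(B)\ge\frac14e^{-2D(\rho,\Pi)}$, because $D(\rho,\Pi)\ge-\rho(B)\log\Pi(B)-\log2$.

\smallskip\noindent\textbf{(C4)} Suppose $\Lambda_\Pi(p_0,1)<\infty$. The Bayes predictive density $\hat p_k$ based on $k$ observations has KL risk $I_\Pi(p_0,k+1)-I_\Pi(p_0,k)$. By convexity and (C1), for $0\le m<n$,
\[
\E D\Big(p_0,\frac1{n-m}\sum_{k=m}^{n-1}\hat p_k\Big)\le\frac{\Lambda_\Pi(p_0,n)-I_\Pi(p_0,m)}{n-m}.
\]
This argument is due to Barron \cite{Barron}; see also \cite{YB}.

\section{Converse theorems and localized oracle inequalities}\label{sec:main}

\subsection{Background}

For $\alpha\in(0,1]$, let $\Pi_{n,\alpha}(dq)\propto e^{-\alpha r_n(q)}\Pi(dq)$. This is the fractional posterior when $\alpha<1$ and the regular posterior when $\alpha=1$. In expectation, the Bayesian oracle inequality \cite[Theorem 3.5]{BPY} takes the form
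\begin{equation}\label{eq:boi}
\E\int D_\alpha(q,p_0)\,\Pi_{n,\alpha}(dq)\le\frac{\Lambda_\Pi(p_0,\alpha n)}{(1-\alpha)n};
\end{equation}
see \cite{Zhang,AR}. The neighborhoods in \cite{BPY} also restrict a second moment of the log-likelihood ratio, which is not needed for \eqref{eq:boi}.

A \emph{sequence of estimators} $T=(T_k)_{k\ge0}$ consists of measurable maps $T_k:\mathcal X^k\to\cD$, where $T_0$ is a fixed density. Its risk and cumulative risk are
\[
R_k(p_0)=\E D\big(p_0,T_k(X^{(k)})\big),\qquad S_n(p_0)=\sum_{k=0}^{n-1}R_k(p_0).
\]
For a nonempty class $\cP\subset\cD$, the corresponding minimax quantities are $R_n^*=\inf_T\sup_{\cP}R_n$ and $S_n^*=\inf_T\sup_{\cP}S_n$. The sequence $R_n^*$ is nonincreasing, and by convexity
\begin{equation}\label{eq:RS}
nR^*_{n-1}\le S_n^*\le\sum_{k<n}R_k^* .
\end{equation}

\subsection{The bootstrap prior}

Fix a sequence of estimators $T$. The construction has two steps. In the first, draw $Y_1$ from $T_0$, and then draw each $Y_{k+1}$ from $T_k(Y_1,\dots,Y_k)$. Let $\Gamma_n$ be the law of $T_U(Y_1,\dots,Y_U)$, where $U$ is independent and uniform on $\{0,\dots,n-1\}$.

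In the second, let $K_m(q,\cdot)$ be the law of $T_m$ applied to $m$ independent draws from $q$. This is one round of the parametric bootstrap. With $w_j=1/\{(j+1)(j+2)\}$, define
\[
\Gamma=\sum_{j\ge0}w_j\Gamma_{2^j},\qquad K=\sum_{j\ge0}w_jK_{2^j},\qquad
\Pi^T=\sum_{i\ge0}2^{-i-1}\,\Gamma K^i .
\]
We call $\Pi^T$ the \emph{bootstrap prior} of $T$. To sample from it, one starts from $\Gamma$ and bootstraps a geometric number of times. If the estimators take values in a model, then $\Pi^T$ is a prior on that model. Put $\ell_n=\log2+2\log(2+\log_2n)$.

\begin{theorem}[Converse to the Bayesian oracle inequality]\label{thm:converse}
For every sequence of estimators, every $p_0\in\cD$ and every $n\ge1$,
\[
\Lambda_{\Gamma_n}(p_0,n)\le2S_n(p_0),\qquad \Lambda_{\Pi^T}(p_0,n)\le3S_n(p_0)+\ell_n .
\]
In particular, $\Pi^T$ satisfies \eqref{eq:pm} with $n\eps_n^2=3S_n(p_0)+\ell_n+1$.
\end{theorem}

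In the other direction, the predictive densities of any prior satisfy $S_n(p_0)\le\Lambda_\Pi(p_0,n)$. Thus, for each $n$, the bounds attainable by cumulative risks and by Bayesian complexities are the same functions of $p_0$, up to a factor of two.

\subsection{Localized Bayesian oracle inequalities}

The cumulative risk includes the errors made at small sample sizes. These add a factor $\log n$ in parametric models, and they are typically unbounded over noncompact parameter spaces. By the last remark, no choice of prior removes them from \eqref{eq:boi}. The next inequality subtracts them.

\begin{theorem}[Localized oracle inequality]\label{thm:local}
Let $\Pi$ be any prior with $\Lambda_\Pi(p_0,1)<\infty$, let $\alpha\in(0,1)$, and let $m\ge0$ be an integer with $\lceil m/\alpha\rceil<n$. Then
\[
\E\int D_\alpha(q,p_0)\,\Pi_{n,\alpha}(dq)\le
\frac{\Lambda_\Pi(p_0,\alpha n)-I_\Pi(p_0,m)}{(1-\alpha)(n-\lceil m/\alpha\rceil)} .
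\]
\end{theorem}

The case $m=0$ is \eqref{eq:boi}. For $m>0$, the prior mass is measured relative to the marginal likelihood of a smaller sample. The bootstrap prior controls exactly this ratio.

\begin{theorem}[Risk of the bootstrap prior]\label{thm:boot}
Let $m$ be a power of two and suppose $R_0(p_0)<\infty$. For every $t>0$,
\begin{equation}\label{eq:self}
\Lambda_{\Pi^T}(p_0,t)-I_{\Pi^T}(p_0,m)\le tR_m(p_0)+\ell_m .
\end{equation}
Consequently, for every $\alpha\in(0,1)$ and every $n$ with $m\le\alpha\lfloor n/2\rfloor$,
\begin{equation}\label{eq:oracle}
\E\int D_\alpha(q,p_0)\,\Pi^T_{n,\alpha}(dq)\le\frac{2\alpha}{1-\alpha}R_m(p_0)+\frac{2\ell_n}{(1-\alpha)n}.
\end{equation}
\end{theorem}

Neither the value of $R_0(p_0)$ nor any prior probability appears in \eqref{eq:oracle}. Every KL risk bound for $T$, including any adaptation to smoothness, sparsity or shape, therefore passes to the fractional posterior. The localized complexity also determines the minimax risk at a single sample size.

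\begin{corollary}\label{cor:exact}
Suppose some density $q_0$ has $D(p,q_0)<\infty$ for every $p\in\cP$. Then, for $n\ge1$,
\[
R^*_{2n}\le\inf_\Pi\sup_{p\in\cP}\frac{\Lambda_\Pi(p,2n)-I_\Pi(p,n)}n\le2R_n^*+\frac{\log2}n,
\]
where the infimum is over priors whose complexity is finite at every $p\in\cP$.
\end{corollary}

\paragraph{Comparisons with previous work:}
Running an algorithm on artificial data to obtain a distribution over its outputs is a known device, used for private learning in \cite{BNS} and for lower bounds by fractional covering numbers in \cite{CFH}. With data from a fixed density $q$, it gives a mass exponent of order $nD(p_0,q)$. Letting the simulation follow the estimator reduces this to $S_n(p_0)$. The first step of our construction is the predictive resampling of \cite{FHW}, and priors defined by Markov chains on imaginary samples appear in \cite{CSR}. Localization of PAC-Bayes bounds is due to Catoni \cite{Catoni}; see also \cite{Zhang}. There the subtracted term comes from a tilt of the prior by the risk, whereas here it is $I_\Pi$.

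Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS} asked for a generic construction of adaptive priors. Their sieve priors allow general losses, but depend on $n$ and require structural conditions on the model. The transfer from estimators to posteriors in \cite{RBGK} holds at prior-almost every parameter. Ryabko \cite{Ryabko} showed that, on finite alphabets, Bayes mixtures match any predictor in cumulative risk up to $O(\log n)$. That result bounds $I_\Pi$, which gives no lower bound on prior mass.

\subsection{From prior mass to entropy}

In a metric space, a lower bound on the mass of balls yields a cover by a packing argument. This fails for $D$, since $B(p,\eps)$ and $B(p',\eps)$ may intersect while $D(p,p')=\infty$. Sampling from the prior covers any given $p$ with high probability, but the class may be too large for a union bound. A small cover exists nonetheless.

\begin{theorem}[Rounding of prior mass]\label{thm:round}
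Let $\Pi$ be any prior, $\eps>0$ and $k\ge1$. The class $\cP_{\eps,k}=\{p\in\cD:\Pi(B(p,\eps))\ge e^{-k}\}$ satisfies
\[
\log J(16\eps,\cP_{\eps,k})\le20k .
\]
\end{theorem}

The points of the cover are mixtures of densities in the support of $\Pi$. We have not optimized the constants. Applying the theorem at all scales bounds the index of resolvability of \cite{BC}.

\begin{corollary}[Discrete priors]\label{cor:discrete}
For every prior $\Pi$ there are densities $q_1,q_2,\dots$ and numbers $L_i$ with $\sum_ie^{-L_i}\le1$ such that, for all $p_0\in\cD$ and $n\ge1$,
\[
n\,\E\int D_{1/2}(q,p_0)\,\widetilde\Pi_{n,1}(dq)\le\inf_i\{nD(p_0,q_i)+2L_i\}\le554\{\Lambda_\Pi(p_0,n)+2\}+2\ell_n ,
\]
where $\widetilde\Pi\propto\sum_ie^{-2L_i}\delta_{q_i}$.
\end{corollary}

The first inequality is the known argument of \cite{BC,Zhang}. The second is new, and it leads to a description of all attainable nonparametric rates.

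\begin{corollary}[Attainable rates]\label{cor:equiv}
Let $\cP\subset\cD$ be arbitrary. For each $p\in\cP$, let $\eps_n(p)>0$ satisfy $\sum_{k=1}^n\eps_k^2(p)=O(n\eps_n^2(p))$. The following are equivalent, where the inequalities are required for all $p\in\cP$ and $n\ge1$, with finite constants $A_p$.
\begin{itemize}
\item[(a)] Some sequence of estimators has $R_0(p)<\infty$ and $R_n(p)\le A_p\eps_n^2(p)$.
\item[(b)] Some prior has $\Pi(B(p,A_p\eps_n(p)))\ge\exp\{-A_pn\eps_n^2(p)\}$.
\item[(c)] Some discrete prior, with masses satisfying $\sum_i\sqrt{\pi_i}<\infty$, has an atom of mass at least $\exp\{-A_pn\eps_n^2(p)\}$ in $B(p,A_p\eps_n(p))$.
\end{itemize}
Under a prior as in (c), the regular posterior and all fractional posteriors contract at the Hellinger rate $\eps_n(p)$ at every $p\in\cP$.
\end{corollary}

The assumption allows $\eps_n^2(p)=n^{-\gamma(p)}\log^{t(p)}(n+1)$, with arbitrary functions $\gamma(p)\in(0,1)$ and $t(p)\in\R$.

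\paragraph{Implications for minimax theory.}
The bound of Yang and Barron is $S_n^*\le n\mathcal E_n$, where
\[
\mathcal E_n=\inf_{\eps>0}\Big\{\eps^2+\frac{\log J(\eps,\cP)}n\Big\}.
\]
It is tight for every class.

\begin{theorem}[Entropy determines the minimax rate]\label{thm:minimax}
For every class $\cP$ and every $n\ge1$,
\[
S_n^*\le n\mathcal E_n\le552\,(S_n^*+1).
\]
For every $s>0$, we have $\log J(\eps,\cP)\asymp\eps^{-s}$ as $\eps\to0$ if and only if $R_0^*<\infty$ and $R_n^*\asymp n^{-2/(2+s)}$.
\end{theorem}

A local version needs no regularity of the rate. Let $n(\eps)=\inf\{n\ge0:R_n^*<\eps^2\}$ be the sample complexity, and put
\[
\cP(q,r)=\{p\in\cP:D(p,q)\le r^2\},\qquad
V(\eps)=\sup_{q\in\cD}\,\sup_{r\ge\eps}\frac{\log J(\eps,\cP(q,r))}{r^2}.
\]

\begin{theorem}[Sample complexity]\label{thm:sample}
For every class $\cP$ and every $\eps\in(0,1]$,
\[
n(\eps)\ge\frac{V(23\eps)-\eps^{-2}}{40},\qquad
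n(3\eps)\le C\,\{V(\eps)+\eps^{-2}\}\log\Big(2+\frac{R_0^*}{\eps^2}\Big).
\]
\end{theorem}

Section~\ref{sec:rare} shows that the logarithm cannot be removed.

\subsection{Misspecified regression}

The sharp oracle inequalities of \cite{BPY} use the prior mass of sets on which the \emph{excess} KL divergence is small. We consider their fixed design setting $Y=f_0+\xi$, where $\xi\sim N(0,I_n)$, the mean $f_0\in\R^n$ is arbitrary, and the model is a nonempty compact set $F\subset\R^n$. For a prior on $\R^n$, the relevant complexity is
\[
\Lambda_\Pi^F(f_0)=-\log\int e^{-\|g-f_0\|^2/2}\,\Pi(dg)-\frac12\min_{f\in F}\|f-f_0\|^2,
\]
with $\|\cdot\|$ the Euclidean norm. Their prior mass condition at rate $\eps_n$ implies $\Lambda^F_\Pi(f_0)\le2n\eps_n^2$. Let
\[
W(F)=(2\pi)^{-n/2}\int_{\R^n}\max_{f\in F}e^{-\|y-f\|^2/2}\,dy\ \ge1 .
\]
This is the Shtarkov integral of the model, a rescaled Wills functional. Mourtada \cite{Mourtada} characterized its logarithm by covering numbers and local Gaussian widths.

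\begin{theorem}[Optimal prior mass under misspecification]\label{thm:mis}
There is a prior $\Pi$ on $\R^n$ such that each $f\in F$ is the mean of a probability measure $\rho$ with
\[
\int\|g-f\|^2\rho(dg)+D(\rho,\Pi)\le C\{1+\log W(F)\}.
\]
Moreover,
\[
\log W(F)\le\inf_\Pi\sup_{f_0\in\R^n}\Lambda^F_\Pi(f_0)\le C\{1+\log W(F)\}.
\]
\end{theorem}

The prior may charge points outside $F$. We do not know whether the theorem has an analogue in general misspecified models.

\section{Examples}\label{sec:ex}

\subsection{Densities with rare events}\label{sec:rare}

On a countable space, let $p_x=(1-\eta)\delta_0+\eta\delta_x$ for $x\ne0$. The average of $D(p_x,q)$ over $M$ distinct values of $x$ is minimized when $q$ is the average of the $p_x$. Hence
\begin{equation}\label{eq:rare}
\frac1M\sum_xD(p_x,q)\ge\eta\log M\qquad\text{for every }q .
\end{equation}
Under each $p_x$, the sample consists of zeros with probability $(1-\eta)^n$. A class containing these $M$ densities therefore has $R_n^*\ge(1-\eta)^n\eta\log M$.

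\paragraph{The loss cannot be changed to Hellinger:}
For each $j\ge2$, take $2^j$ new points $x$ with $\eta=j^{-2}$, and let $\cP$ contain all the resulting densities. Choosing $j\asymp\sqrt n$ gives $R_n^*\gtrsim n^{-1/2}$. By (C4), no prior satisfies \eqref{eq:pm} uniformly on $\cP$ with $\eps_n^2=o(n^{-1/2})$. Yet the estimator that returns $p_x$ if $x$ is observed, and $\delta_0$ otherwise, has squared Hellinger risk at most $\sup_\eta2\eta(1-\eta)^n\le1/n$. The example also shows that Theorem~\ref{thm:minimax} cannot follow from lower bounds on the Hellinger risk.

\paragraph{The logarithm in Theorem~\ref{thm:sample}:}
Take $M$ points and $\eta=1/2$. By \eqref{eq:rare}, $\cP(q,r)$ has at most $e^{2r^2}$ elements, so $V(\eps)\le2$. Also $R_0^*=\frac12\log M$ and $R_n^*\ge2^{-n}R_0^*$, so $n(\eps)\ge\log_2(R_0^*/\eps^2)$. For fixed $\eps$ and $M\to\infty$, this is the order of the upper bound.

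\subsection{Unbounded parameter spaces}

Let $p_\theta=N(\theta,I_d)$ with $\theta\in\R^d$. For every prior, $\Lambda_\Pi(p_\theta,t)\to\infty$ as $\|\theta\|\to\infty$, so \eqref{eq:boi} gives no uniform bound. Let $T_0=p_\theta|_{\theta=0}$, and let $T_m$ plug in the sample mean, so that $R_m=d/(2m)$. If $\alpha\lfloor n/2\rfloor\ge1$, the largest $m$ allowed in \eqref{eq:oracle} is at least $\alpha n/6$. The bootstrap prior, which is proper, thus satisfies
\[
\sup_{\theta\in\R^d}\E\int D_\alpha(q,p_\theta)\,\Pi^T_{n,\alpha}(dq)\le\frac{6d+2\ell_n}{(1-\alpha)n}.
\]
If the sample mean is replaced by a shrinkage or thresholding rule, \eqref{eq:oracle} holds with the risk function of that rule.

\subsection{Convex regression}

Let $x_1,\dots,x_n$ be the grid in $[0,1]^d$ with spacing $h=n^{-1/d}$, and put $c=L/(2\sqrt d)$. Whenever $|e_i|\le h^2/2$ for all $i$, the function
\[
x\mapsto c\max_i\{\|x\|^2-\|x-x_i\|^2+e_i\}
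\]
is convex and $L$-Lipschitz, and equals $c(\|x_i\|^2+e_i)$ at $x_i$. A model $F$ containing the value vectors of these functions contains a cube of half-side $\delta=ch^2/2$, with center $\bar f$, say. Take $n$ large enough that $\delta\le1$.

Let $f_0$ be uniform on $\bar f+\{-1,1\}^n$. Since $\cosh z\le e^{z^2/2}$, the average of $e^{-\|g-f_0\|^2/2}$ is at most $e^{-n/2}$ for every $g$. Each such $f_0$ is within squared distance $n(1-\delta)^2$ of $F$. So for every prior, one of these uniformly bounded vectors has
\[
\Lambda^F_\Pi(f_0)\ge n\delta/2\asymp n^{1-2/d}.
\]
For $d\ge5$ this is of larger order than $n^{d/(d+4)}$, even allowing logarithmic factors. In these dimensions, no prior satisfies the misspecified prior mass condition at the rate of \cite[Theorem 4.2]{BPY} uniformly over bounded regression functions.

Prior mass is also no longer necessary under misspecification. For $F=[-\delta,\delta]^n$, the same lower bound $n\delta/2$ holds. The estimator $\lambda Y$, with $\lambda\in(0,1]$, has excess risk at most $n(\lambda^2+\delta^2/\lambda)$ at every $f_0$. For $\lambda=\delta^{2/3}$ this equals $2n\delta^{4/3}$, which is of smaller order as $\delta\to0$.

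\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:converse}}

Fix $N\ge1$. The simulated sample $(Y_1,\dots,Y_N)$ has density
\[
Q_N(y)=\prod_{k<N}T_k(y_1,\dots,y_k)(y_{k+1}),
\]
and the chain rule gives $D(p_0^{\otimes N},Q_N)=S_N(p_0)$. Let $\rho$ be the law of $T_U(X^{(U)})$, with $U$ independent and uniform on $\{0,\dots,N-1\}$. Then $\rho$ and $\Gamma_N$ are the images of $p_0^{\otimes N}$ and $Q_N$ under the same Markov kernel. Therefore
\[
D(\rho,\Gamma_N)\le S_N(p_0),\qquad\int D(p_0,q)\,\rho(dq)=S_N(p_0)/N .
\]
By (C1), $\Lambda_{\Gamma_N}(p_0,n)\le(1+n/N)S_N(p_0)$. Taking $N=n$ gives the first bound. For the second, take $N=2^j$ with $N\le n<2N$, and use $\Pi^T\ge\frac12w_j\Gamma_N$ and $\log(2/w_j)\le\ell_n$. The last claim follows from (C2). \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Put $N=\lceil m/\alpha\rceil$ and $Z_k=\int e^{-\alpha r_k}d\Pi$. Since $\E Z_k\le1$, (C1) shows that $\log Z_k$ is integrable. If $D_\alpha(q,p_0)=\infty$, then $e^{-r_n(q)}=0$ almost surely. The posterior is thus almost surely carried by $\cD_0=\{q:D_\alpha(q,p_0)<\infty\}$. Define
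\[
Z'=\int_{\cD_0}\exp\{-\alpha r_n(q)+(n-N)(1-\alpha)D_\alpha(q,p_0)\}\,\Pi(dq).
\]
Integrating out the last $n-N$ observations gives $\E(Z'\mid X^{(N)})\le Z_N$. Two applications of Jensen's inequality yield
\begin{equation}\label{eq:step}
(n-N)(1-\alpha)\,\E\int D_\alpha(q,p_0)\,\Pi_{n,\alpha}(dq)\le\E\log\frac{Z'}{Z_n}\le\E\log Z_N-\E\log Z_n .
\end{equation}
By (C1), $-\E\log Z_n\le\Lambda_\Pi(p_0,\alpha n)$. It remains to bound $\E\log Z_N$.

Choose a random subset of $\{1,\dots,N\}$ whose size is $\lfloor\alpha N\rfloor$ or $\lceil\alpha N\rceil$, with mean $\alpha N$, and which is uniform given its size. Let $\lambda_A$ be the probability that it equals $A$. Each index is included with probability $\alpha$, and every possible value has at least $m$ elements. Writing $r_A(q)=\sum_{i\in A}\log(p_0/q)(X_i)$, we have $\alpha r_N=\sum_A\lambda_Ar_A$. H\"older's inequality gives
\[
\E\log Z_N\le\sum_A\lambda_A\,\E\log\int e^{-r_A}d\Pi=-\sum_A\lambda_AI_\Pi(p_0,|A|)\le-I_\Pi(p_0,m).
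\]
Substituting into \eqref{eq:step} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:boot} and Corollary~\ref{cor:exact}}

Write $\Pi=\Pi^T$ and $m=2^j$. By Theorem~\ref{thm:converse}, $\Lambda_\Pi(p_0,1)<\infty$, so $I_\Pi(p_0,m)<\infty$. The definition of the prior gives
\[
\Pi=\tfrac12\Gamma+\tfrac12\Pi K\ge\tfrac12w_j\,\Pi K_m .
\]
The measure $\Pi K_m$ is the law of $T_m$ when its input has the marginal density $M_m$ of $\Pi$ itself. Hence
\begin{align*}
\int e^{-tD(p_0,q)}\,\Pi(dq)
&\ge\frac{w_j}2\int e^{-tD(p_0,T_m(y))}M_m(y)\,\mu^{\otimes m}(dy)\\
&\ge\frac{w_j}2\,\E\Big[e^{-tD(p_0,T_m(X^{(m)}))}\frac{M_m}{p_0^{\otimes m}}(X^{(m)})\Big]
\ge\frac{w_j}2\,e^{-tR_m(p_0)-I_\Pi(p_0,m)},
\end{align*}
where the last step is Jensen's inequality. This proves \eqref{eq:self}. If $m\le\alpha\lfloor n/2\rfloor$, then $n-\lceil m/\alpha\rceil\ge n/2$. Theorem~\ref{thm:local} and \eqref{eq:self} with $t=\alpha n$ now give \eqref{eq:oracle}.

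The lower bound in the corollary is (C4). For the upper bound, take any estimator $T_n$ and put $\Pi=\sum_{i\ge0}2^{-i-1}\delta_{q_0}K_n^i$. Its complexity is finite on $\cP$, and $\Pi\ge\frac12\Pi K_n$. The calculation above gives $\Lambda_\Pi(p,2n)-I_\Pi(p,n)\le2nR_n(p)+\log2$. Take the supremum over $p$ and the infimum over $T_n$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}

We localize to a Hellinger ball and show that, within it, the comparison of two candidate densities reduces to an inner product in a Hilbert space. One finite sample from the prior then serves for all these inner products at once.

\emph{Step 1: localization.}
Choose a maximal family of points $p_i\in\cP_{\eps,k}$ whose neighborhoods $B(p_i,\eps)$ are disjoint. It has at most $e^k$ members. For any $p\in\cP_{\eps,k}$, the set $B(p,\eps)$ meets some $B(p_i,\eps)$. Since $H^2\le D$,
\[
H(p,p_i)\le2\eps,\qquad B(p,\eps)\subset\mathcal U_i:=\{q:H(q,p_i)\le3\eps\}.
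\]
Fix $i$. It suffices to cover all $p$ assigned to $i$ with $e^{4k+15}$ points, because $e^{5k+15}\le e^{20k}$.

Let $\Pi'=\Pi(\cdot\mid\mathcal U_i)$, $\bar q=\int q\,\Pi'(dq)$ and $d\nu=\bar q\,d\mu$. After removing a $\Pi'$-null set, we may assume that every $q$ under consideration lies in $\mathcal U_i$ and vanishes almost everywhere on $\{\bar q=0\}$. Convexity of $H^2$ gives $H(\bar q,p_i)\le3\eps$. Thus $H(q,\bar q)\le6\eps$ and $H(p,\bar q)\le5\eps$. Also $\Pi'(B(p,\eps))\ge e^{-k}$.

The cover will consist of densities $q'=(q+\bar q)/2$. Put $z_q=q'/\bar q\ge1/2$ and $\phi_q=\log z_q$. By convexity, $\int(\sqrt{z_q}-1)^2d\nu\le18\eps^2$. For $z\ge1/2$ we have
\[
(\log z)^2\le8(\sqrt z-1)^2,\qquad z-1-\log z\le(1+2/\sqrt z)(\sqrt z-1)^2\le4(\sqrt z-1)^2 .
\]
Both follow from $1-1/s\le\log s\le s-1$ with $s=\sqrt z$. Since $\int z_q\,d\nu=1$, we obtain
\begin{equation}\label{eq:phi}
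\|\phi_q\|_{L_2(\nu)}\le12\eps,\qquad-72\eps^2\le\int\phi_q\,d\nu\le0 .
\end{equation}

\emph{Step 2: large density ratios.}
Let $q_p$ be the mean of $\Pi'(\cdot\mid B(p,\eps))$. Then $q_p\le e^k\bar q$, and $D(p,q_p)\le\eps^2$ by convexity. In particular, $u=p/\bar q$ is a probability density with respect to $\nu$, and $\int(\sqrt u-1)^2d\nu\le25\eps^2$.

Put $\psi(u,v)=u\log(u/v)-u+v\ge0$, so that $D(p,q)=\int\psi(u,q/\bar q)\,d\nu$. Let $G=\{u\le e^{2k+2}\}$. Outside $G$,
\[
\psi(u,q_p/\bar q)\ge u(\log u-k-1)\ge\tfrac12u\log u .
\]
On $G$, we have $|u-1|\le2e^{k+1}|\sqrt u-1|$. With $a_p=(u-1)1_G$, it follows that
\begin{equation}\label{eq:tail}
\int_{G^c}u\log u\,d\nu\le2\eps^2,\qquad\|a_p\|_{L_2(\nu)}\le10e^{k+1}\eps .
\end{equation}

\emph{Step 3: mixing with $\bar q$.}
For all $u,v\ge0$,
\[
\psi\Big(u,\frac{v+1}2\Big)\le\psi(u,v)+5(\sqrt u-1)^2 .
\]
If $u\le4$, this follows from convexity in the second argument and $\psi(u,1)\le(u-1)^2\le9(\sqrt u-1)^2$. If $u>4$, the left side is at most $\psi(u,v)+u\log2+1/2$, and $u\log2+1/2\le u\le4(\sqrt u-1)^2$. Integrating gives
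\begin{equation}\label{eq:mix}
D(p,q')\le126\eps^2\qquad\text{for }q\in B(p,\eps).
\end{equation}

\emph{Step 4: sampling.}
Let $b=120e^{k+1}\eps^2$ and $N=\lceil(480e^{2k+1})^2\rceil\le e^{4k+15}$. Draw $q_1,\dots,q_N$ independently from $\Pi'$. With inner products in the separable space $L_2(\nu)$, define
\[
\Delta=\sup_{a,t}\Big\{\int(\langle a,\phi_q\rangle-t)_+\,\Pi'(dq)-\frac1N\sum_{j=1}^N(\langle a,\phi_{q_j}\rangle-t)_+\Big\},
\]
where $\|a\|\le10e^{k+1}\eps$ and $|t|\le b$. We use symmetrization and the contraction inequality \cite[Chapter 4]{LT}. The latter states that, for independent uniform signs $\sigma_j$, a $1$-Lipschitz function $g$ and a bounded set of vectors $x$, one has $\E\sup_x\sum_j\sigma_jg(x_j)\le\E\sup_x\sum_j\sigma_jx_j$. Together with \eqref{eq:phi}, this gives
\[
\E\Delta\le\frac2N\Big\{10e^{k+1}\eps\,\E\Big\|\sum_j\sigma_j\phi_{q_j}\Big\|+b\,\E\Big|\sum_j\sigma_j\Big|\Big\}\le\frac{4b}{\sqrt N}\le e^{-k}\eps^2 .
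\]
Fix a sample with $\Delta\le e^{-k}\eps^2$. This choice does not depend on $p$.

\emph{Step 5: verification of the cover.}
Given $p$, let $j$ maximize $\langle a_p,\phi_{q_j}\rangle$, and let $t\in[-b,b]$ be the maximum. The empirical term in $\Delta$ vanishes at $(a_p,t)$. Since $\Pi'(B(p,\eps))\ge e^{-k}$, some $q\in B(p,\eps)$ satisfies $\langle a_p,\phi_q-\phi_{q_j}\rangle\le\eps^2$. Now
\begin{align*}
D(p,q_j')-D(p,q')&=\int u(\phi_q-\phi_{q_j})\,d\nu\\
&=\int(\phi_q-\phi_{q_j})\,d\nu+\langle a_p,\phi_q-\phi_{q_j}\rangle+\int_{G^c}(u-1)(\phi_q-\phi_{q_j})\,d\nu .
\end{align*}
The first term is at most $72\eps^2$ by \eqref{eq:phi}, and the second is at most $\eps^2$. Outside $G$ we have $u\log u\ge2$, and so
\[
(u-1)(\phi_q-\phi_{q_j})\le u\log(2z_q)\le u\log u+z_q\le2u\log u+2(\sqrt{z_q}-1)^2 .
\]
The middle step uses $u\log(z_q/u)\le z_q-u$. By \eqref{eq:tail}, the third term is at most $40\eps^2$. With \eqref{eq:mix}, we conclude that $D(p,q_j')\le239\eps^2\le(16\eps)^2$. \qed

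\subsection{Proof of Corollaries~\ref{cor:discrete} and~\ref{cor:equiv}}

For each pair of integers $j\ge0$ and $k\ge1$, take the cover from Theorem~\ref{thm:round} with $\eps^2=k2^{-j}$. Give each of its points the length $L=21k+\log(1/w_j)$, and list all points with repetitions. Then $\sum_ie^{-L_i}\le\sum_{j,k}w_je^{-k}\le1$.

Suppose $\Lambda_\Pi(p_0,n)<\infty$. Choose $j$ with $2^j\le n<2^{j+1}$, and put $k=\lceil\Lambda_\Pi(p_0,n)+1\rceil$. By (C2) with $t=2^j$, we have $p_0\in\cP_{\eps,k}$. Some listed point therefore has $nD(p_0,q_i)\le512k$ and $L_i\le21k+\ell_n$. This proves the second inequality of Corollary~\ref{cor:discrete}.

For the first, we may assume that the infimum is finite. Omit the $q_i$ singular to $p_0$, which almost surely have likelihood zero. Put $a_i=e^{-L_i-r_n(q_i)/2}$, $Z=\sum_ia_i^2$ and $d_i=D_{1/2}(q_i,p_0)$. The posterior masses satisfy $a_i^2/Z\le a_i/\sqrt Z$. By Jensen's inequality,
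\[
\frac n2\sum_i\frac{a_i^2}Zd_i\le-\frac12\log Z+\log\sum_ia_ie^{nd_i/2}.
\]
The last sum has expectation at most $\sum_ie^{-L_i}\le1$, and $-\log Z\le2L_i+r_n(q_i)$ for every $i$. Taking expectations proves the inequality. It uses only $\sum_ie^{-L_i}\le1$.

We turn to Corollary~\ref{cor:equiv}. Fix $p$ and write $s_n=\sum_{k\le n}\eps_k^2\le An\eps_n^2$. Then $s_n\ge s_{n-1}\{1+1/(An)\}$, so $n\eps_n^2$ grows at least like a power of $n$ and absorbs $\ell_n$. Under (a), we have $S_n(p)=O(n\eps_n^2)$. Theorem~\ref{thm:converse} and Corollary~\ref{cor:discrete} then give (c). Clearly (c) implies (b), and (b) implies (a) by (C2) and (C4). Under (c), fractional posteriors contract by \eqref{eq:boi}, since $D_\alpha$ dominates a multiple of $H^2$. The regular posterior contracts by the preceding paragraph, with $e^{-L_i}=\sqrt{\pi_i}/\sum_l\sqrt{\pi_l}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

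The predictive densities of the uniform prior on a minimal $\eps$-cover have $S_n\le n\eps^2+\log J(\eps,\cP)$. This gives $S_n^*\le n\mathcal E_n$.

For the converse, assume $S_n^*<\infty$ and choose $T$ with $\sup_{\cP}S_n\le S_n^*+1/2$. Put $k=2S_n^*+2$ and $\eps^2=k/n$. By Theorem~\ref{thm:converse} and (C2), $\Gamma_n(B(p,\eps))\ge e^{-k}$ for every $p\in\cP$. Theorem~\ref{thm:round} gives $n\mathcal E_n\le256k+20k=552(S_n^*+1)$.

Let $\gamma=2/(2+s)$. The definition of $\mathcal E_n$ and the monotonicity of $J$ show that $\log J(\eps,\cP)\asymp\eps^{-s}$ is equivalent to $\mathcal E_n\asymp n^{-\gamma}$. By the first part, this is equivalent to $S_n^*\asymp n^{1-\gamma}$. The latter follows from \eqref{eq:RS} if $R_0^*<\infty$ and $R_n^*\asymp n^{-\gamma}$.

Conversely, suppose $S_n^*\asymp n^{1-\gamma}$. Then $R_0^*\le S_n^*<\infty$, and \eqref{eq:RS} gives $R_n^*\lesssim n^{-\gamma}$. There are also $c_1,c_2>0$ such that, for all large $n$ and all integers $A\ge1$,
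\[
c_1(An)^{1-\gamma}\le S^*_{An}\le c_2n^{1-\gamma}+AnR_n^* .
\]
A large fixed $A$ gives $R_n^*\gtrsim n^{-\gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Suppose $T_n$ has risk below $\eps^2$ on $\cP$. Fix $q$ and $r$, and let $\Pi=K_n(q,\cdot)$. For $p\in\cP(q,r)$, the measure $\rho=K_n(p,\cdot)$ satisfies $D(\rho,\Pi)\le nr^2$. By Markov's inequality, $\rho(B(p,\sqrt2\eps))\ge1/2$. Now (C3) and Theorem~\ref{thm:round}, with $k=2nr^2+2$, give
\[
\log J(23\eps,\cP(q,r))\le40(nr^2+1).
\]
Dividing by $r^2\ge(23\eps)^2$ proves the lower bound.

For the upper bound, assume that $V=V(\eps)$ and $R_0^*$ are finite. Put $k_0=\lceil R_0^*/\eps^2\rceil+1$ and $b=\lceil2(V+\eps^{-2})\rceil$, and choose $q_0$ with $\cP=\cP(q_0,\sqrt{k_0}\,\eps)$.

Given a density $q$, take a minimal $\eps$-cover of $\cP(q,\sqrt k\,\eps)$ for each $1\le k<k_0$, and of $\cP$ for $k=k_0$. The $k$th cover has at most $e^{k\eps^2V}$ points. Let $\Pi_q$ mix the uniform distributions on these covers, with weights at least $2^{-k}$. For $p\in\cP$, the choice $k=\min\{k_0,\lfloor D(p,q)/\eps^2\rfloor+1\}$ shows that
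\[
\Lambda_{\Pi_q}(p,b)\le b\eps^2+\{D(p,q)+\eps^2\}(V+\eps^{-2}).
\]
By (C4), $b$ fresh observations yield an estimate with risk at most $\frac12D(p,q)+\frac32\eps^2$.

This estimate is a convex combination of finitely many fixed densities. Round its weights upward on a fine grid and renormalize, adding at most $\eps^2/2$ to the loss. The result takes finitely many values, so the procedure can be iterated measurably. Starting from $q_0$, the risk after $j$ rounds is at most $(2^{-j}k_0+4)\eps^2$. Hence $n(3\eps)\le b\lceil\log_2k_0\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:mis}}

If $\Lambda_\Pi^F\le c$ everywhere, then $\max_{f\in F}e^{-\|y-f\|^2/2}\le e^c\int e^{-\|y-g\|^2/2}\,\Pi(dg)$ for all $y$. Integration over $y$ gives $\log W(F)\le c$.

To construct the prior, put $S=1+\log W(F)$, $M=\lceil e^S\rceil$ and $r^2=8\log(2M)\le CS$. Suppose $F$ contained $M$ points at mutual distances greater than $r$. Integrating over their Voronoi cells would give
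\[
W(F)\ge M(1-Me^{-r^2/8})=M/2>W(F).
\]
Thus $F$ is a union of at most $M$ sets $F_i$, each within distance $r$ of a point $f_i$. A change of variables gives
\[
W(F)=\E\exp\max_{f\in F}\big\{\langle\xi,f-f_i\rangle-\tfrac12\|f-f_i\|^2\big\}.
\]
Jensen's inequality therefore yields $\E\sup_{f\in F_i}\langle\xi,f\rangle\le S+r^2/2\le CS$.

By the majorizing measure theorem \cite{Tal}, there are sets $A_k\subset F_i$, $k\ge0$, with $|A_k|\le2^{2^k}$ and
\[
\sup_{f\in F_i}\sum_{k\ge0}2^{k/2}\operatorname{dist}(f,A_k)\le C\,\E\sup_{f\in F_i}\langle\xi,f\rangle .
\]
For $f\in F_i$, let $a_k$ be a nearest point of $A_k$, and put $\Delta_k=a_k-a_{k-1}$. Then $a_k\to f$ and $\sum_{k\ge1}2^{k/2}\|\Delta_k\|\le C_1S$, for a universal $C_1\ge1$.

We retain one increment at random and rescale it, as in unbiased multilevel Monte Carlo \cite{RG}. Let $k_0$ be the least integer with $2^{k_0}\ge C_1S$. For $k>k_0$ with $\Delta_k\ne0$, put
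\[
\lambda_k=2^{-k/2}\|\Delta_k\|,\qquad g_k=a_{k_0}+\Delta_k/\lambda_k .
\]
Then $\sum_{k>k_0}\lambda_k2^k\le C_1S$, so these weights sum to at most one. Give the remaining weight $\lambda_{k_0}$ to $g_{k_0}=a_{k_0}$. The probability measure $\rho=\sum_k\lambda_k\delta_{g_k}$ has mean $f$, and
\[
\int\|g-f\|^2\rho(dg)\le\int\|g-a_{k_0}\|^2\rho(dg)=\sum_{k>k_0}\lambda_k2^k\le C_1S .
\]
As $i$ and $f$ vary, $g_k$ takes at most $M2^{3\cdot2^k}$ values. So a single prior $\Pi$ can give each of them mass at least $M^{-1}2^{-5\cdot2^k}$. For this prior,
\[
D(\rho,\Pi)\le-\sum_k\lambda_k\log\Pi(\{g_k\})\le\log M+4\sum_{k\ge k_0}\lambda_k2^k\le CS .
\]
This proves the first assertion. Finally, given $f_0$, use the measure $\rho$ attached to a nearest point $f\in F$. Since $\rho$ has mean $f$, the variational formula gives
\[
\Lambda_\Pi^F(f_0)\le\frac12\int\|g-f\|^2\rho(dg)+D(\rho,\Pi)\le CS .
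\]
This completes the proof. \qed

\end{document}
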